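\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\fin}{\hfill$\Box$\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\title{Sharp Stability of a Characterization and Separation Rates of
Exponentiality Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The largest of $k$ exponential observations has the same law as the second
largest plus an independent observation. We find the exact order of stability
of this property among all continuous life distributions. If the two laws are
within $\delta$ in Kolmogorov distance and $k\le12$, the parent distribution
is within $C\delta^{1/k}$ of an exponential one. For $k\ge13$ the best exponent
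is smaller, and it is given by a complex root of an explicit polynomial.
It follows that the Kolmogorov-type test of Milo\v sevi\'c, which has $k=3$,
has uniform separation rate exactly $n^{-1/6}$. A power weight restores the
optimal rate $n^{-1/2}$. Within a natural family of power weights this is
possible if and only if $k\le27$.
\end{abstract}

\noindent keywords: \texttt{testing of exponentiality, order statistics,\\
stability of characterizations, separation rate, $V$-statistics}

\section{Introduction}

The exponential law is the basic model for lifetimes, and many procedures for
checking it are available. A large group of them starts from a
characterization. Two statistics are equally distributed precisely when the
sample is exponential, and the test compares their $V$-empirical distribution
functions (d.f.'s). Such tests and their Bahadur efficiencies are treated, for
example, in \cite{Jov} and \cite{Mil}, and surveyed in \cite{Nik}.

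The following characterization is due to Obradovi\'c \cite{Obr} for $k=3$, and
to Milo\v sevi\'c and Obradovi\'c \cite{MO} for all $k\ge2$.

\medskip
\textit{Let $X_0,X_1,\ldots,X_k$ be i.i.d.\ non-negative random variables whose
density is the sum of its Maclaurin series on the positive half-line. Let
$X_{(1;k)}\le\dots\le X_{(k;k)}$ be the order statistics of $X_1,\ldots,X_k$. If
\begin{equation}\label{char}
X_0+X_{(k-1;k)}\overset{d}{=}X_{(k;k)},
\end{equation}
then their distribution is exponential.}
\medskip

The proofs compare Taylor coefficients, following Arnold and Villase\~nor
\cite{AV}, and analyticity is still assumed in the recent extension
\cite{Ale}. Milo\v sevi\'c \cite{Mil} used the case $k=3$ to construct the
statistic $K_n=\sup_t|H_n(t)-G_n(t)|$, where $G_n$ and $H_n$ are the
$V$-empirical d.f.'s of the left and right sides of \eqref{char}. Its local
Bahadur efficiency against five parametric families was found there to lie
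between $0.21$ and $0.37$.

Such calculations do not tell how good $K_n$ is as an omnibus test. That
depends on how close to exponential a distribution must be when \eqref{char}
holds only approximately. Let $\mathcal F$ be the class of all continuous
d.f.'s with $F(0)=0$, let $G_F$ and $H_F$ be the d.f.'s of the two sides of
\eqref{char}, and put
\[
d(F)=\inf_{\lambda>0}\sup_{t\ge0}\big|F(t)-(1-e^{-\lambda t})\big|.
\]
For $k=3$ our results read as follows.

\medskip
\textit{There is a constant $C$ such that
$d(F)\le C\sup_t|H_F(t)-G_F(t)|^{1/3}$ for every $F\in\mathcal F$, and the
exponent $1/3$ is best possible. The test based on $K_n$ detects all
alternatives with $d(F)\gg n^{-1/6}$, and this rate is exact. The test based on
$\sup_t|H_n(t)-G_n(t)|/H_n^{3/4}(t)$ detects all alternatives with
$d(F)\gg n^{-1/2}$, and no test has a better rate.}
\medskip

We solve the problem for every $k$. The answer changes twice, at $k=13$ and at
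$k=28$. The cause is a family of distributions whose hazard rates oscillate in
$\log t$ and which satisfy \eqref{char} with very high accuracy.

Stability estimates are classical for the lack of memory property and for the
integrated Cauchy equation, see \cite{Azl} and \cite{Shi}. Identity
\eqref{char} leads instead to an equation of relevation type, whose exact
solutions were studied in \cite{GKJ} and \cite{LPR}. Here the mixing measure
depends on the unknown $F$, and the equation degenerates at the origin. We
know of no earlier stability estimate for \eqref{char}, even for analytic
densities. Our proof adapts two general ideas, the choice of a good scale as
in the method of P\'olya peaks and the improvement of flatness from regularity
theory. Characteristic equations like ours, with a phase change when a root
crosses the line $\re w=1/2$, are known from search trees \cite{CH} and
fragmentation trees \cite{JN}.

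In Section 2 we prove the stability theorem. In Section 3 we construct
alternatives which show that it is sharp. In Section 4 we derive the
separation rates of the tests.

\section{Stability of the Characterization}

Fix $k\ge2$ and put $m=k-1$, $\bar F=1-F$ and $p(u)=ku^m-mu^k$. Then
\[
H_F=F^k,\qquad G_F(t)=\int_{[0,t]}F(t-x)\,dp(F(x)).
\]
Write $D_F=H_F-G_F$. We use these formulas also for discrete and defective
d.f.'s on $[0,\infty)$. The value $D_F(t)$ depends only on the restriction of
$F$ to $[0,t]$. Since $0\le p(u)\le ku^m$,
\begin{equation}\label{triv}
|D_F|\le kF^k.
\end{equation}
For two d.f.'s $F$ and $\tilde F$ we have
\begin{equation}\label{diff}
G_F(t)-G_{\tilde F}(t)=\int(F-\tilde F)(t-x)\,dp(F(x))
+\int\big(p(F)-p(\tilde F)\big)(t-x)\,d\tilde F(x),
\end{equation}
and therefore
\begin{equation}\label{lip}
|D_F(t)-D_{\tilde F}(t)|\le C\max\{F(t),\tilde F(t)\}^m
\sup_{x\le t}|F(x)-\tilde F(x)|.
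\end{equation}
If $F$ is continuous, then $dp(F)=k\bar F\,dF^m$, which gives
\begin{equation}\label{relev}
D_F(t)=k\int_0^t\big(\bar F(x)\bar F(t-x)-\bar F(t)\big)\,dF^m(x).
\end{equation}
For $0\le q<k$ we measure the error in \eqref{char} by
\[
\delta_q(F)=\sup_{t\ge0}\frac{|D_F(t)|}{F^q(t)},
\]
where the ratio is $0$ if $F(t)=0$. The letters $C$ and $c$ denote positive
constants that depend only on $k$ and on the exponents fixed in the statement
at hand.

\subsection{The stability exponent}

Let $w_1=1,w_2,\ldots,w_m$ be the roots of the polynomial
\[
\Pi(w)=w(w+1)\cdots(w+m-1)-m!,
\]
and put $\theta=\max\{0,\re w_2,\ldots,\re w_m\}$.

\begin{lemma}\label{roots}
The roots are simple. If $k\le12$, then $\re w_j<0$ for all $j\ge2$, so that
$\theta=0$. If $13\le k\le27$, then $0<\theta<1/2$. If $k\ge28$, then
$1/2<\theta<1$.
\end{lemma}

\pf By Rolle's theorem all zeros of $\Pi'$ lie in $(1-m,0)$. There
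$|w(w+1)\cdots(w+m-1)|<m!$, so the roots of $\Pi$ are simple.

For $w=x+i\tau\ne0$ with $x,\tau\ge0$ put
\[
A_m(w)=\prod_{j=0}^{m-1}\frac{(x+j)^2+\tau^2}{(j+1)^2},\qquad
\Theta_m(w)=\sum_{j=0}^{m-1}\arg(w+j).
\]
The roots in this quadrant are the points with $A_m=1$ and
$\Theta_m\in2\pi\mathbb Z$. The function $A_m$ increases in $x$ and in $\tau$.
Hence $\{A_m=1\}$ is the graph of a continuous decreasing function $\tau_m(x)$,
$0\le x\le1$, with $\tau_m(1)=0$. In particular $\theta<1$. As $x$ decreases
from $1$, the function $\Phi_m(x)=\Theta_m(x+i\tau_m(x))$ increases strictly
from $0$. So if $\Phi_m(x)>2\pi$, some root has real part in $(x,1)$. If
$\Phi_m(x)<2\pi$, no root other than $1$ has real part at least $x$.

Fix $x<1$. The $j$th factor of $A_m$ is at least $1$ if and only if
$\tau^2\ge(j+1)^2-(j+x)^2$, and this bound increases with $j$. At
$\tau=\tau_m(x)$ the factor with $j=m$ must therefore be less than $1$. Thus
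$\tau_{m+1}(x)>\tau_m(x)$ and $\Phi_{m+1}(x)>\Phi_m(x)$. Finally, Table
\ref{tab} shows that $\Phi_{11}(0)<2\pi<\Phi_{12}(0)$ and
$\Phi_{26}(1/2)<2\pi<\Phi_{27}(1/2)$. \fin

\begin{table}[ht]\centering
\caption{Rounded values of $A_m$ and $\Theta_m$ (here $2\pi\approx6.2832$)}
\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|}\hline
$m$ & $w$ & $A_m(w)$ & $\Theta_m(w)$\\\hline
11 & $2.05\,i$ & 1.135 & 6.2388\\
12 & $2i$ & 0.838 & 6.3364\\
26 & $1/2+5i/3$ & 1.024 & 6.2211\\
27 & $1/2+5i/3$ & 0.990 & 6.2839\\\hline
\end{tabular}
\end{table}

\begin{theorem}\label{main}
Let $0\le q<k$, $q\ne m+\theta$, and
\begin{equation}\label{gamma}
\gamma=\min\Big\{1,\frac{1-\theta}{k-q}\Big\}.
\end{equation}
Then $d(F)\le C\delta_q(F)^\gamma$ for every $F\in\mathcal F$.
\end{theorem}

The proof occupies the rest of this section. We first show that the cumulative
hazard is almost linear near the origin. We then linearize \eqref{relev} there,
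and finally extend the estimate to the whole half-line.

\subsection{Approximate linearity near the origin}

Let $R$ be a continuous non-decreasing function with $R(0)=0$. Define
\[
\phi(t)=\frac{R(t)}t,\qquad
a(t)=\min_{\lambda\in\mathbb R}\max_{0\le x\le t}|R(x)-\lambda x|,
\]
and $\xi_t(x)=R(x)+R(t-x)-R(t)$. The function $a$ is non-decreasing and
$a\le R$. For $0\le x\le t$,
\begin{equation}\label{chord}
|R(x)-x\phi(t)|\le2a(t),\qquad|\xi_t(x)|\le\min\{3a(t),R(t)\}.
\end{equation}
Let $U$ have d.f.\ $u^m$ on $[0,1]$, and put $Y_t=\inf\{x\ge0:R(x)\ge UR(t)\}$.
Then $R(Y_t)=UR(t)$. If $R(t)>0$, the law $P_t$ of $Y_t$ has d.f.\
$R^m(x)/R^m(t)$ on $[0,t]$. Put
\begin{equation}\label{NL}
N(t)=E\xi_t(Y_t)=ER(t-Y_t)-\frac{R(t)}k,\qquad L(t)=E\xi_t(tU).
\end{equation}
Lemmas \ref{flat}--\ref{lin2} hold for every such $R$. They are invariant
under rescaling of either axis.

\begin{lemma}\label{flat}
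For every $\eta>0$ there is $\kappa=\kappa(k,\eta)>0$ such that, if $R(T)>0$
and $|N|\le\kappa R(T)$ on $[0,T]$, then $a(T)\le\eta R(T)$.
\end{lemma}

\pf It is enough to obtain $a(T)\le C\eta R(T)$ for small $\eta$. Put
$\rho=1/(8k)$, assume $\eta\le\rho/2$, and let $\zeta=(\eta/2)^k/8$. Choose
integers $J$ and $l$ with $(1-\zeta)^J<\zeta$ and $2^{-l}\le\zeta^J$. Put
$\kappa=\zeta(4k)^{-l}$ and $I=[\zeta^JT,T]$.

\emph{Step 1.} If $R(t)>0$ and $|N(t)|\le\zeta R(t)$, then \eqref{NL} gives
\[
\frac{R(t)}{2k}\le ER(t-Y_t)\le R(t/2)+R(t)P\{Y_t\le t/2\}\le2R(t/2).
\]
Applying this successively at $T,T/2,\ldots$, we get $R\ge(4k)^{-l}R(T)$ on
$I$. Hence
\begin{equation}\label{small}
\sup_{[0,T]}|N|\le\zeta R(s)\quad\text{for all }s\in I.
\end{equation}

\emph{Step 2.} We show that $a(s)\le\eta R(s)$ for some $s\in I$. Suppose not.
We claim that for every $t\in I$ there are $t^+,t^-\in[\zeta t,t]$ with
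\[
\phi(t^+)\ge(1+\zeta)\phi(t),\qquad\phi(t^-)\le(1-\zeta)\phi(t).
\]
Rescale so that $t=R(t)=1$, and put $g(x)=R(x)-x$. If $t^+$ does not exist,
then $g\le2\zeta$ on $[0,1]$, where on $[0,\zeta]$ we use $g\le R(\zeta)$.
Hence $Eg(Y_1)=N(1)-Eg(1-Y_1)\ge-3\zeta$. Since $|g|\le4\zeta-g$, we get
$E|g(Y_1)|\le7\zeta$. If $t^-$ does not exist, then $-g\le2\zeta$, and the same
bound follows.

On the other hand, $|g(x_0)|>\eta$ for some $x_0\in[0,1]$, and $g(Y_1)=U-Y_1$.
If $g(x_0)>\eta$, then $U\in(x_0+\eta/2,x_0+\eta)$ implies $Y_1\le x_0$. If
$g(x_0)<-\eta$, then $U\in(x_0-\eta,x_0-\eta/2)$ implies $Y_1\ge x_0$. In
either case the interval lies in $[0,1]$ and has probability at least
$(\eta/2)^m$. So $E|g(Y_1)|\ge(\eta/2)^k=8\zeta$, and the claim is proved.

Starting at $T$, apply the map $t\mapsto t^-$ exactly $J$ times. We reach a
point $y\in I$ with $\phi(y)\le(1-\zeta)^J\phi(T)$. Starting at $T$ again, apply
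$t\mapsto t^+$ until we first reach a point $x\le y$. This happens because
$\phi$ is bounded on $[y,T]$. We have $x\ge\zeta y$ and $\phi(x)\ge\phi(T)$, so
\[
\zeta y\phi(T)\le R(x)\le R(y)\le(1-\zeta)^Jy\phi(T).
\]
This contradicts the choice of $J$.

\emph{Step 3.} Take $s$ from Step 2 and rescale so that $s=R(s)=1$. Put
$g(x)=R(x)-x$ and $g^*(t)=\max_{[0,t]}|g|$. Then $g^*(1)\le2\eta$ and
$R(\rho)\le2\rho$, and $|N|\le\eta$ by \eqref{small}. For $1\le t\le T$ we have
$P\{Y_t\le\rho\}\le2\rho$, while \eqref{NL} gives
$P\{t-Y_t>\rho\}\ge1/k-2\rho-\eta$. So with probability at least $3\rho$ both
$Y_t$ and $t-Y_t$ exceed $\rho$. At least one of them always does.

Let $\mu=2\eta/\rho$. Let $M$ be the maximum of $(g^*(t)+\mu)/t$ over
$[\rho,T]$, and suppose that it is attained at some $t>1$. Then
$g^*(t)=|g(t)|$, since otherwise a slightly smaller $t$ would give a larger
ratio. Now $g(t)=E[g(Y_t)+g(t-Y_t)]-N(t)$. Also $|g(x)|\le Mx-\mu$ for
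$x>\rho$, and $|g(x)|\le2\eta$ for $x\le\rho$. Therefore
\[
Mt-\mu=|g(t)|\le Mt-\mu-3\rho\mu+3\eta<Mt-\mu,
\]
which is impossible. So the maximum is attained in $[\rho,1]$, and
$M\le C\eta$. This gives $a(T)\le C\eta T$ and $R(T)\ge(1-C\eta)T$. \fin

\subsection{Linearization}

The quantity $L$ is linear in $R$, and it controls $a$ through the roots of
$\Pi$.

\begin{lemma}\label{lin1}
Let $0<s\le T$ and $|L|\le f$ on $(s,T]$, where $f\ge0$ is non-decreasing. Then
\[
a(T)\le C\Big((T/s)^\theta a(s)+f(T)
+\theta\int_s^T(T/u)^\theta f(u)\frac{du}u\Big).
\]
\end{lemma}

\pf Choose $\lambda$ so that $g(x)=R(x)-\lambda x$ satisfies $|g|\le a(s)$ on
$[0,s]$. Let $g_1=g$ on $(s,T]$ and $g_1=0$ on $[0,s]$. Subtracting a linear
function does not change $\xi_t$. Hence the function
\[
\chi(t)=g_1(t)-E\big[g_1(tU)+g_1(t(1-U))\big]
\]
vanishes on $[0,s]$ and satisfies $|\chi|\le f+2a(s)$ on $(s,T]$. In the
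variable $\log t$ this is a Volterra convolution equation for $g_1$. Its symbol
under the Laplace transform is
\[
1-EU^w-E(1-U)^w=\frac{\Pi(w)}{(w+1)\cdots(w+m)}.
\]
The roots are simple, so the reciprocal is $1+\sum_jc_j/(w-w_j)$, and
\[
g_1(t)=\chi(t)+\sum_{j=1}^mc_j\int_0^t(t/u)^{w_j}\chi(u)\frac{du}u.
\]
The term with $j=1$ differs from a constant multiple of $t$ by
$c_1t\int_t^T\chi(u)u^{-2}du$, which is at most $C\sup|\chi|$ in modulus. If
$\theta=0$, the other roots have negative real parts by Lemma \ref{roots}, and
their terms are also at most $C\sup|\chi|$. If $\theta>0$, these terms are at
most $C\int_s^T(T/u)^\theta|\chi(u)|\,du/u$. \fin

We need to pass from $N$ to $L$. Since $R$ may be singular, $P_t$ need not be
close to the law of $tU$ in total variation. We use the equation itself to show
that increments of $R$ over short intervals of equal length are almost equal.
For $0<s\le t$ and a non-negative function $f$ write
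\[
\Sigma_{s,t}(f)=\sum_{j\ge0}\sup_{I_j}f,\qquad
I_j=[2^js,2^{j+1}s)\cap[s,t],
\]
where empty sets $I_j$ are omitted.

\begin{lemma}\label{lin2}
Suppose that $R(s)>0$ and $\sigma=\Sigma_{s,t}(a/R)\le1/(96m)$. Then
$1/2\le\phi(u)/\phi(t)\le2$ for $u\in[s,t]$. If moreover $2s\le t$ and
$a(t)\le R(s)/4$, then
\[
|L(t)|\le C\big(a(2s)+\Sigma_{s,t}(|N|)+\sigma a(t)\big).
\]
\end{lemma}

\pf By \eqref{chord}, $|\phi(u)/\phi(v)-1|\le4a(v)/R(v)$ for $v/2\le u\le v$.
Using this at $v=t,t/2,\ldots$, we get
$1-4\sigma\le\phi(u)/\phi(t)\le e^{4\sigma}$ on $[s,t]$. This proves the first
assertion.

By \eqref{chord} again, $|Y_t-tU|\le h_0$, where $h_0=2a(t)/\phi(t)\le s$. Let
$\lambda$ attain the minimum in $a(2s)$. Then $|\lambda|\le2\phi(2s)$, so
$|\lambda|h_0\le8a(t)$. Fix $h\in[0,h_0]$ and put
\[
\Delta(u)=R(u+h)-R(u),\qquad
\Omega=\max_{0\le u\le t-h}|\Delta(u)-\lambda h|.
\]
For $u<s$ we have $|\Delta(u)-\lambda h|\le2a(2s)$. Let $s\le u\le t-h$. Since
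$\xi_{u+h}(x)-\xi_u(x)=\Delta(u-x)-\Delta(u)$,
\[
E\Delta(u-Y_u)-\Delta(u)=N(u+h)-N(u)+\int\xi_{u+h}\,d(P_u-P_{u+h}).
\]
The law $P_u$ is $P_{u+h}$ conditioned on $[0,u]$. So the total variation norm
of their difference is at most $2m\Delta(u)/R(u+h)$, and
\begin{equation}\label{step}
|E\Delta(u-Y_u)-\Delta(u)|\le|N(u)|+|N(u+h)|
+6m\frac{a(u+h)}{R(u+h)}\big(8a(t)+\Omega\big).
\end{equation}
Run the Markov chain $u\mapsto u-Y_u$ until it enters $[0,s)$. On $[s,t]$ we
have $a\le R/8$, so $R(u/2)\le\frac34R(u)$ and $P\{Y_u>u/2\}\ge1/4$. Hence the
expected number of visits to each $I_j$ is at most $4$. If $u\in I_j$, then
$u+h\in I_j\cup I_{j+1}$. Summing \eqref{step} along the chain gives
\[
\Omega\le2a(2s)+12\,\Sigma_{s,t}(|N|)+48m\sigma\big(8a(t)+\Omega\big).
\]
As $48m\sigma\le1/2$, the quantity $\Omega$ obeys the asserted bound, uniformly
in $h\le h_0$. Finally, $\xi_t(Y_t)-\xi_t(tU)$ is the difference of two
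increments of $R$ over subintervals of $[0,t]$ of the same length
$|Y_t-tU|\le h_0$. Therefore $|L(t)|\le|N(t)|+2\sup_h\Omega$. \fin

\subsection{Proof of the stability theorem}

Now let $F\in\mathcal F$ and $R=-\log\bar F$. If $0<R(t)\le1$, we can write
\eqref{relev} as
\[
\frac{D_F(t)}{kF^m(t)\bar F(t)}
=\int_0^t\big(e^{-\xi_t(x)}-1\big)\frac{dF^m(x)}{F^m(t)}.
\]
The measure on the right has density $1+O(R(t))$ with respect to $P_t$.
Together with \eqref{chord} this gives
\begin{equation}\label{Nbound}
|N(t)|\le C\Big(\frac{|D_F(t)|}{F^m(t)}+R(t)a(t)\Big),\qquad0<R(t)\le1.
\end{equation}
In this range $F$ and $R$ are comparable. Where $R=0$ we have $N=0$.

\begin{lemma}\label{holder}
Let $\theta<b<1$. There is $r_0=r_0(k,b)\in(0,1]$ with the following property.
If $\eps>0$ and $|D_F|\le k\eps^{1-b}F^{m+b}$, then $a\le C\eps^{1-b}R^b$
wherever $R\le r_0$.
\end{lemma}

\pf We choose a large $\Lambda\ge2$, then a small $\eta\le1/(16\Lambda)$, and
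then a large $A$. By \eqref{Nbound}, $|N|\le C(\eps^{1-b}R^b+Ra)$. As $a\le R$,
Lemma \ref{flat} shows that $a\le\eta R$ wherever $A\eps\le R\le1/A$, provided
that $A$ is large enough.

Let $4\Lambda A\eps\le R(T)\le1/A$ and $s=T/(2\Lambda)$. By \eqref{chord},
\[
R(s)\ge R(T)/(4\Lambda)\ge A\eps,\qquad R(T/\Lambda)\le2R(T)/\Lambda.
\]
Hence $\Sigma_{s,T}(a/R)\le C\eta\log\Lambda$ and $a(T)\le R(s)/4$. For small
$\eta$, Lemma \ref{lin2} applies at every $t\in[2s,T]$ and yields
\[
|L(t)|\le Ca(T/\Lambda)
+C\log\Lambda\,\big(\eps^{1-b}R^b(T)+(\eta+1/A)\,a(T)\big).
\]
By Lemma \ref{lin1} on $[T/\Lambda,T]$, $a(T)$ is at most $C\Lambda^\theta$
times the right side. For small $\eta$ and large $A$ we can absorb the term
with $a(T)$, and we obtain
\[
a(T)\le C_0\Lambda^\theta a(T/\Lambda)+C_\Lambda\eps^{1-b}R^b(T),
\]
where $C_0$ does not depend on $\Lambda$. We take $\Lambda$ so large that
$2C_0\Lambda^{\theta-b}\le1/2$.

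Let $M\le1$ be the supremum of $a/R^b$ over $\{0<R\le1/A\}$. Where
$R\le4\Lambda A\eps$ we use $a\le R$. It follows that
\[
M\le\max\big\{(4\Lambda A\eps)^{1-b},\;M/2+C_\Lambda\eps^{1-b}\big\}.
\]
So $M\le C\eps^{1-b}$, and we take $r_0=1/A$. \fin

\begin{lemma}\label{global}
If $R(T)=r\in(0,1]$, then $d(F)\le C_r\big(a(T)+\delta_0(F)\big)$, where $C_r$
depends only on $k$ and $r$.
\end{lemma}

\pf Put $\lambda=r/T$, $g(t)=\bar F(t)-e^{-\lambda t}$ and
$g^*(t)=\max_{[0,t]}|g|$. By \eqref{chord}, $g^*(T)\le2a(T)$. From
\eqref{relev},
\[
F^m(t)g(t)=\int_0^t\big(g(x)e^{-\lambda(t-x)}+\bar F(x)g(t-x)\big)\,dF^m(x)
-\frac{D_F(t)}k.
\]
We have $\int_0^t\bar F\,dF^m=F^m(t)-\frac mkF^k(t)$. So at every $t\ge T$ with
$|g(t)|=g^*(t)$,
\[
\frac mk(1-e^{-r})^kg^*(t)\le\int_0^tg^*\,dF^m+\delta_0(F).
\]
Consequently $g^*(t)\le2a(T)+C_r\delta_0(F)+C_r\int_0^tg^*\,dF^m$ for all $t$.
Gronwall's inequality for the non-atomic probability measure $dF^m$ completes
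the proof. \fin

\noindent\textbf{Proof of Theorem \ref{main}.} Put $\beta=q-m<1$, and take any
$\eps>0$ with $\delta_q(F)\le\eps^{1-\beta}$. Note that $1-\beta=k-q$ and
$\delta_0\le\delta_q$. If $\beta>\theta$, then Lemma \ref{holder} with $b=\beta$
and Lemma \ref{global} give $d(F)\le C\eps^{1-\beta}$, as required.

Let $\beta<\theta$. We must show that $d(F)\le C\eps^{1-\theta}$, and we may
assume that $\eps$ is small. Choose $b\in(\theta,1)$ with $\beta<b\theta$. We
have $|D_F|\le k\eps^{1-b}F^{m+b}$, by \eqref{triv} where $F\le\eps$ and by the
bound on $\delta_q$ elsewhere. Lemma \ref{holder} and \eqref{Nbound} give
\begin{equation}\label{apriori}
a\le C\eps^{1-b}R^b,\qquad|N|\le C\big(\eps(R/\eps)^\beta+Ra\big)
\qquad\text{where }0<R\le r_0.
\end{equation}

We choose a large $A\ge2$ and then a small $r\le r_0$. Until $r$ is fixed, the
constants below do not depend on it. Take $s_0$ and $T$ with $R(s_0)=A\eps$ and
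$R(T)=r$, and rescale time so that $T=r$. On $[s_0,T]$ we have $a\le R/8$, so
$R(u/2)\le\frac34R(u)$. Dyadic sums of non-zero powers of $R$ are therefore
dominated by geometric series. For $s_0\le s\le t\le T$ we obtain
\begin{align*}
\Sigma_{s,t}(a/R)&\le C(\eps/R(s))^{1-b},\\
\Sigma_{s,t}(|N|)&\le C\big(\eps(R(t)/\eps)^{b\theta}+R(t)a(t)\big).
\end{align*}
For large $A$ the first bound is at most $1/(96m)$. By Lemma \ref{lin2},
$t/2\le R(t)\le2t$ on $[s_0,T]$. In particular $\eps\le s_0\le2A\eps$.

For $t\in[2s_0,T]$ apply Lemma \ref{lin2} with $s=\max\{s_0,8a(t)\}$. Its
conditions hold, because $R(s)\ge s/2\ge4a(t)$ and $16a(t)\le R(t)/6\le t$.
Using \eqref{apriori} for $a(2s)$, and $a(t)\le s$, we get
\[
|L(t)|\le C\big(\eps^{1-b}(\eps+a(t))^b+\eps(t/\eps)^{b\theta}+ta(t)\big).
\]
Let $M$ be the least number such that $\eps+a(t)\le M\eps(t/\eps)^\theta$ on
$[2s_0,T]$. It is finite, and
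\[
|L(t)|\le C\eps\big((1+M^b)(t/\eps)^{b\theta}+Mt(t/\eps)^\theta\big).
\]
Apply Lemma \ref{lin1} on $[2s_0,t]$, with $a(2s_0)\le C\eps$. If $\theta=0$
its integral term is absent, and if $\theta>0$ we use $b\theta<\theta$ to bound
that term. In both cases
\[
M\le C(1+M^b+rM).
\]
Fix $r$ with $Cr\le1/2$. Since $b<1$, we conclude that $M\le C$. Thus
$a(T)\le C\eps^{1-\theta}$, and Lemma \ref{global} finishes the proof. \fin

\section{Least Favourable Alternatives}

Three constructions are needed, one for each regime in \eqref{gamma}. Let
$F_0(t)=1-e^{-t}$, $t\ge0$.

\begin{example}\label{mix}\rm
Let $F=(1-\eps)F_0+\eps F_1$, where $\eps\le1/2$ and $F_1$ is uniform on
$[1,2]$. Then $|F-F_0|\le C\eps F_0$, so \eqref{lip} gives
$\delta_q(F)\le C\eps$. Every exponential law has $\bar F^2(1)=\bar F(2)$.
Hence $3d(F)\ge\bar F^2(1)-\bar F(2)\ge e^{-2}\eps$.
\end{example}

In the other two constructions $F$ is first defined on a bounded interval and
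then continued by the following lemma.

\begin{lemma}\label{ext}
Let $F$ be non-decreasing and Lipschitz on $[0,T]$, with $0=F(0)<F(T)<1$.
Suppose that $|D_F|\le\delta$ on $[0,T]$, where $\delta>0$. Then $F$ has a
continuous non-decreasing extension to $[0,\infty)$ with $|D_F|\le2\delta$,
whose limit $\ell\le1$ satisfies $m\ell^k(1-\ell)\le2\delta$. If $D_F(T)>0$,
the extension can be chosen with $\ell=1$.
\end{lemma}

\pf Let $\Lambda$ be the Lipschitz constant, and take $0<h<T$ with
$k\Lambda h\le\delta$. On successive intervals of length $h$ define
\[
F^k(t)=\min\big\{1,\;F^k(T)+G_F(t-h)-G_F(T-h)\big\},\qquad t>T.
\]
As long as $F$ is $\Lambda$-Lipschitz, $0\le G_F'\le k\Lambda F^m$ almost
everywhere. So by induction the extension is non-decreasing and
$\Lambda$-Lipschitz. While $F<1$ we have $|D_F(t)-D_F(T)|\le k\Lambda h$. If
$F$ reaches $1$, then from that point $D_F=1-G_F$ is non-negative and
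non-increasing. Hence $|D_F|\le2\delta$. As $t\to\infty$,
\[
D_F(t)\to\ell^k-\ell p(\ell)=-m\ell^k(1-\ell).
\]
If also $k\Lambda h<D_F(T)$, then $D_F\ge0$ on $[T,\infty)$, so $\ell=1$. \fin

\begin{example}\label{gap}\rm
Let $F(t)=\max\{0,t-\eps\}$ on $[0,2\eps]$, where $\eps<1$. On this interval
$G_F=0$, so $0\le D_F\le D_F(2\eps)=\eps^k$. Lemma \ref{ext} gives an extension
$F\in\mathcal F$ with $\delta_0(F)\le2\eps^k$. Exponential d.f.'s are
subadditive, and therefore $3d(F)\ge F(2\eps)-2F(\eps)=\eps$.
\end{example}

For $k\ge13$ a disturbance of the same size can produce a much larger
deviation.

\begin{lemma}\label{osc}
Let $\theta>0$. For every small $\eps>0$ there is $F\in\mathcal F$ with
$\delta_0(F)\le C\eps^k$ and $d(F)\ge c\eps^{1-\theta}$.
\end{lemma}

\pf Let $\eta$ and $T\le1/6$ be small positive numbers, to be fixed
independently of $\eps$, and let $\eps<T/2$. Put $W(t)=(1+t/\eps)^{\theta-1}$.
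We use the norm $\|v\|=\sup_{(0,T]}|v|/W$ on bounded Borel functions. Since
$0<\theta<1$,
\begin{equation}\label{W}
\int_0^tW(x)\,dx\le CtW(t),\qquad\int_0^tW(x)W(t-x)\,dx\le CtW^2(t).
\end{equation}

Given $|v|\le1/2$, let $R(t)=t+\int_0^tv$ and $F=1-e^{-R}$. Write
\[
\frac{(F^m)'(x)}{F^m(t)}=\frac{mx^{m-1}}{t^m}\,\psi_v(t,x),\qquad
\mathcal Kv(t)=\int_0^tv(t-x)\frac{mx^{m-1}}{t^m}\,dx.
\]
Differentiating $H_F$ and $G_F$, we find that almost everywhere
\begin{equation}\label{Dprime}
D_F'=kF^m\bar F\,(v-\mathcal Kv-\mathcal Qv),
\end{equation}
where
\[
\mathcal Qv(t)=\int_0^t\Big(v(t-x)(\psi_v-1)
+(1+v(t-x))(e^{-\xi_t(x)}-1)\psi_v\Big)\frac{mx^{m-1}}{t^m}\,dx.
\]
The factor $\psi_v$ is a smooth function of the five quantities $t$, $x$,
$v(x)$, $x^{-1}\int_0^xv$ and $t^{-1}\int_0^tv$. It equals $1$ when they all
vanish. So for $\|v\|,\|\tilde v\|\le C\eta$ and $x\le t$,
\[
|\psi_v-1|\le C(\eta W(x)+t),\qquad
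|\psi_v-\psi_{\tilde v}|\le C\|v-\tilde v\|W(x).
\]
Also $\xi_t$ is linear in $v$, and $|\xi_t|\le C\|v\|tW(t)$. Thus
$\mathcal Q0=0$, and by \eqref{W},
\begin{equation}\label{Q}
|\mathcal Qv(t)-\mathcal Q\tilde v(t)|
\le C\|v-\tilde v\|\,W(t)\big(\eta W(t)+t\big).
\end{equation}

Let $w$ be a root of $\Pi$ with $\re w=\theta$. It is not real, since $1$ is
the only positive root. For $\re z>-1$ we have
$\mathcal Kt^z=m!\,t^z/((z+1)\cdots(z+m))$, so $\mathcal K$ fixes both
$t^{w-1}$ and the constants. Put $v_0(t)=\re(t/\eps)^{w-1}$ for $t>\eps$. On
$(0,\eps]$ let $v_0$ be the polynomial of degree less than $m$ which has the
same moments of orders $0,\ldots,m-1$ on this interval as $\re(t/\eps)^{w-1}$.
Then $\|v_0\|\le C$ and $v_0=\mathcal Kv_0$ on $(\eps,T]$.

Write $m!/\Pi(z)=\sum_jb_j/(z-w_j)$. For bounded real $\chi$ vanishing on
$(0,\eps]$, define the real function
\[
\mathcal S\chi(t)=\chi(t)-b_1\int_t^T\chi(u)\frac{du}u
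+\sum_{j\ge2}b_j\int_0^t(t/u)^{w_j-1}\chi(u)\frac{du}u.
\]
Up to an additive constant this is the Volterra resolvent of $\mathcal K$,
computed as in Lemma \ref{lin1}. Hence
$\mathcal S\chi-\mathcal K\mathcal S\chi=\chi$. If
$|\chi(u)|\le W(u)(\eta W(u)+u)$, then $\|\mathcal S\chi\|\le C(\eta+T)$.
Indeed, $W$ is decreasing, $(t/u)^{\theta-1}W(u)\le CW(t)$ for
$\eps\le u\le t$, and $\int_\eps^T(\eta W(u)+u)\,du/u\le C(\eta+T)$.

By \eqref{Q}, for small $\eta$ and $T$ the map
$v\mapsto\eta v_0+\mathcal S(\mathbf 1_{(\eps,T]}\mathcal Qv)$ is a
contraction of the ball $\|v\|\le2\eta\|v_0\|$. Its fixed point satisfies
$\|v-\eta v_0\|\le C\eta(\eta+T)$. By \eqref{Dprime}, $D_F$ is constant on
$[\eps,T]$. So \eqref{triv} gives $|D_F|\le C\eps^k$ on $[0,T]$.

For $T/2\le t\le T$ we have
\[
R(t)=t+\eta\eps\,\re\frac{(t/\eps)^w}w
+O\big(\eta(\eta+T)\,\eps(T/\eps)^\theta\big).
\]
The functions $y$, $\re y^w$ and $\operatorname{Im}y^w$ are linearly
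independent on $[1/2,1]$. Hence
$a(T)\ge(c-C(\eta+T))\,\eta\eps(T/\eps)^\theta$. Fixing $\eta$ and $T$ small
enough, we get $a(T)\ge c\eps^{1-\theta}$. Since $F(T)\le1/4$ and $-\log(1-u)$
is Lipschitz on $[0,1/2]$, the uniform distance on $[0,T]$ from $F$ to any
exponential d.f.\ is at least $c\eps^{1-\theta}$.

Finally, extend $F$ by Lemma \ref{ext}. As $\ell\ge F(T)\ge c$, we have
$1-\ell\le C\eps^k$. By \eqref{lip}, the d.f.\ $F/\ell$ has the required
properties. \fin

\begin{theorem}\label{sharp}
Let $0\le q<k$, and let $\gamma$ be given by \eqref{gamma}. For every small
$\delta>0$ there is $F\in\mathcal F$ with $\delta_q(F)\le\delta$ and
$d(F)\ge c\delta^\gamma$.
\end{theorem}

\pf If $\gamma=1$, use Example \ref{mix}. Otherwise use Example \ref{gap} when
$\theta=0$, and Lemma \ref{osc} when $\theta>0$. In both cases
$d(F)\ge c\eps^{1-\theta}$ and $|D_F|\le C\min\{\eps^k,F^k\}$, so that
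$\delta_q(F)\le C\eps^{k-q}$. \fin

\section{Kolmogorov-type Statistics $K_{n,q}$}

Let $F_n$ be the empirical d.f.\ of a sample of size $n$ from
$F\in\mathcal F$. The $V$-empirical d.f.'s are $H_n=H_{F_n}=F_n^k$ and
$G_n=G_{F_n}$. For $0\le q<k-1/2$ consider the scale-free statistic
\[
K_{n,q}=\delta_q(F_n)=\sup_{t:\,F_n(t)>0}\frac{|H_n(t)-G_n(t)|}{F_n^q(t)}.
\]
In this range the weighted process has a Gaussian limit under the null
hypothesis. The test of level $\alpha\in(0,1)$ rejects exponentiality when
$K_{n,q}$ exceeds its null $(1-\alpha)$-quantile.

We say that a sequence of tests has \emph{separation rate} $r_n$ if:
\begin{itemize}
\item[(i)] its power tends to $1$ along every sequence $F^{(n)}\in\mathcal F$
with $d(F^{(n)})/r_n\to\infty$;
\item[(ii)] for every positive sequence $\rho_n=o(r_n)$ there are
$F^{(n)}\in\mathcal F$, with $d(F^{(n)})\ge\rho_n$ for large $n$, along which
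the upper limit of the power is at most $\alpha$.
\end{itemize}

We use two known facts. First, for $0\le b<1/2$ and continuous $F$, the law of
$\sqrt n\sup|F_n-F|/F^b$ does not depend on $F$, and these laws are tight
\cite{SW}. Second, the norm of a centered Gaussian element of a separable
Banach space has a continuous d.f., unless the element vanishes almost surely
\cite{Tsi}.

\begin{lemma}\label{compare}
Let $b=\max\{0,q-m\}$ and $\omega_n(t)=\sup_{x\le t}|F_n(x)-F(x)|/F^b(x)$.
Almost surely, for all $t$, each of the ratios $|D_{F_n}(t)|/F_n^q(t)$ and
$|D_F(t)|/F^q(t)$ is at most $C$ times the sum of the other and $\omega_n(t)$.
\end{lemma}

\pf If $F^{1-b}(t)\ge2\omega_n(t)$, then $F(t)/2\le F_n(t)\le3F(t)/2$. Since
$m+b\ge q$, \eqref{lip} gives $|D_{F_n}(t)-D_F(t)|\le CF^q(t)\omega_n(t)$.
Otherwise both $F^{1-b}(t)$ and $F_n^{1-b}(t)$ are at most $C\omega_n(t)$.
Since $k-q\ge1-b$, both ratios are then at most $C\omega_n(t)$ by
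\eqref{triv}. \fin

\begin{lemma}\label{limit}
Let the $n$th sample come from $F^{(n)}\in\mathcal F$. Suppose that
$F^{(n)}\to F_0$ uniformly and $\sqrt n\,\delta_q(F^{(n)})\to0$. Then
$\sqrt nK_{n,q}$ converges in distribution. The limit has a continuous d.f.\
and does not depend on the sequence $F^{(n)}$.
\end{lemma}

\pf By the quantile transformation and Skorokhod's representation we may
assume that $\sqrt n(F_n-F^{(n)})\to V=B\circ F_0$ uniformly, almost surely,
where $B$ is a Brownian bridge. The function $V$ is bounded and uniformly
continuous on the real line. So \eqref{diff} shows that $\sqrt nD_{F_n}$
converges uniformly to the Gaussian process
\[
Z(t)=kF_0^m(t)V(t)-\int V(t-x)\,dp(F_0(x))
-\int\big(p'(F_0)V\big)(t-x)\,dF_0(x).
\]
Hence the weighted supremum over $[t_0,\infty)$ converges for each $t_0>0$.

Take $b<b'<1/2$. By Lemma \ref{compare}, the weighted supremum of
$\sqrt n|D_{F_n}|$ over $[0,t_0]$ is at most
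\[
C\sqrt n\,\delta_q(F^{(n)})
+C\big(F^{(n)}(t_0)\big)^{b'-b}\sqrt n\sup\frac{|F_n-F^{(n)}|}{(F^{(n)})^{b'}}.
\]
This tends to zero in probability if $n\to\infty$ and then $t_0\to0$.
Therefore $\sqrt nK_{n,q}$ converges in distribution to $\sup|Z|/F_0^q$. The
process $Z/F_0^q$ is continuous and tends to zero at $0$ and at $\infty$. It
does not vanish identically, because the two integrals in $Z$ are
differentiable and the first term is not. So its norm has a continuous d.f.
\fin

\begin{theorem}\label{rate}
Let $0\le q<k-1/2$ and $q\ne m+\theta$. The test based on $K_{n,q}$ has
separation rate $n^{-\gamma/2}$, with $\gamma$ given by \eqref{gamma}. Every
sequence of level $\alpha$ tests satisfies {\rm(ii)} with $r_n=n^{-1/2}$, so
the rate $n^{-1/2}$ is optimal. It is attained by some $K_{n,q}$ with
$0\le q<k-1/2$ if and only if $k\le27$.
\end{theorem}

\pf By Lemma \ref{compare} the critical values are $O(n^{-1/2})$, and
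\[
K_{n,q}\ge c\,\delta_q(F)-O_P(n^{-1/2})
\]
uniformly in $F\in\mathcal F$. If $n^{\gamma/2}d(F^{(n)})\to\infty$, then
$\sqrt n\,\delta_q(F^{(n)})\to\infty$ by Theorem \ref{main}. This proves (i).

Let $\rho_n=o(n^{-\gamma/2})$. Theorem \ref{sharp} gives $F^{(n)}$ with
$d(F^{(n)})\ge\rho_n$ and $\sqrt n\,\delta_q(F^{(n)})\to0$. By Theorem
\ref{main}, $d(F^{(n)})\to0$, so after rescaling $F^{(n)}\to F_0$ uniformly. By
Lemma \ref{limit}, the d.f.'s of $\sqrt nK_{n,q}$ under $F^{(n)}$ and under
$F_0$ converge to the same continuous limit, and hence converge uniformly.
This proves (ii).

The distribution in Example \ref{mix} has $\chi^2$-divergence $O(\eps^2)$ from
$F_0$. If $\eps=o(n^{-1/2})$, the total variation distance between the laws of
the two samples tends to zero, while $d(F)\ge c\eps$. This proves the second
assertion.

If $k\le27$, then $\theta<1/2$ by Lemma \ref{roots}, and every
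$q\in(m+\theta,k-1/2)$ has $\gamma=1$. If $k\ge28$, then every $q<k-1/2$ is
smaller than $m+\theta$, and so has $\gamma<1$. \fin

\begin{example}\rm
Let $k=3$. The roots of $\Pi$ are $1$ and $-2$, so $\theta=0$. The statistic
$K_{n,0}$ is the statistic $K_n$ of \cite{Mil}. It has $\gamma=1/3$ and
separation rate $n^{-1/6}$. The choice $q=9/4$ gives
\[
K_{n,9/4}=\sup_{t:\,H_n(t)>0}\frac{|H_n(t)-G_n(t)|}{H_n^{3/4}(t)},
\]
which has the optimal rate $n^{-1/2}$.

The weakness of $K_n$ can also be expressed in Bahadur's terms. Its large
deviation function is continuous and asymptotically quadratic near zero
\cite{Mil}. So its exact slope is of order $\delta_0^2(F)$ when $\delta_0(F)$
is small. By Theorem \ref{main} this is at least $c\,d^6(F)$, and Example
\ref{gap} attains this order. By Pinsker's inequality, the double
Kullback--Leibler distance to the exponential family is at least $4d^2(F)$.
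Against these alternatives the Bahadur efficiency of $K_n$ is therefore
$O(d^4(F))$.
\end{example}

\section{Conclusion}

We have found the exact order of stability of the characterization
\eqref{char} for every $k$, assuming only that the distribution is continuous.
In Kolmogorov distance the exponent is $1/k$ for $k\le12$ and $(1-\theta)/k$,
with $\theta>0$, for $k\ge13$. This determines the worst-case behaviour of the
Kolmogorov-type tests, which is much poorer than their efficiencies against
standard alternatives suggest. For $k\le27$ a power weight removes the loss in
the rate. The boundary weight $q=m+\theta$, and tests with $q\ge k-1/2$, are
not covered by our results.

\end{document}
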